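# Which Hilbert Cubes Have the Density Property?

Claude

*Autonomous unpublished manuscript*

## Abstract

Give the Hilbert cube $W=\prod_i[0,a_i]\subset\ell^2$, where $a_1\ge a_2\ge\dots>0$, the product of the uniform distributions. We show that Lebesgue's density theorem holds on $W$ if and only if
$$\sum_i a_{i+m}/a_i<\infty\quad\text{for some } m.$$
The same condition is necessary and sufficient for the $k$-nearest neighbor rule to be consistent at almost every point, for every regression function.

The density theorem in measure, and the weak and strong consistency of the rule, are each equivalent to a weaker condition: for some $m$, $a_{i+m}\le a_i/2$ for all $i$. For Gaussian measures the two forms of the density theorem are known to be equivalent. On a cube they are separated by the corners, where local averaging can decrease entropy.

Finally, the cube with $a_i=1/i$ contains open sets of arbitrarily small measure whose density is one at every point, uniformly. This answers a question of Kumari.

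## List of Notations

| Symbol | Meaning |
|---|---|
| $(a_i)$ | positive, non-increasing, square-summable sequence |
| $W,\ \mu$ | the cube $\prod_i[0,a_i]\subset \ell^2$ and its uniform product measure |
| $B(x,r)$ | closed ball in $W$ |
| $\mu_{x,r}$ | $\mu$ conditioned on $B(x,r)$ |
| $\Delta_rf(x)$ | $\int\lvert f-f(x)\rvert\,d\mu_{x,r}$ |
| $\chi_M,\ \sharp J,\ \lvert A\rvert$ | characteristic function, cardinality, Lebesgue measure in $\mathbb R^d$ |

## An Overview

The consistency of the $k$-nearest neighbor rule in a metric space is tied to the differentiation of integrals. Cérou and Guyader [4] showed that almost everywhere differentiation of the regression function implies weak consistency. Pestov [15] records the corrected form of their theorem and shows that differentiation in measure is not enough in general. He also proves that, among complete separable spaces, universal consistency characterizes those of sigma-finite Nagata dimension. Outside that class, one has to study particular measures.

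In Hilbert space, the measures studied have mostly been Gaussian. Preiss [16] found a Gaussian measure for which the density theorem fails, and Preiss, Riss and Tišer [17] made the failure uniform. Preiss and Tišer [18] obtained convergence in measure when the eigenvalues decay geometrically. Tišer [22] obtained convergence almost everywhere under faster decay. Recently Wang, Yu, Zhang, Zhang and Zhao [24, Theorems D and E] settled the Gaussian case. If $a_i^2$ are the eigenvalues of the covariance, then the density theorem in measure and the density theorem almost everywhere are *both* equivalent to
$$\text{there is } m \text{ such that } a_{i+m}\le a_i/2\ \text{ for all } i. \tag{L}$$
Wang [23] showed that differentiation for all equivalent norms requires more, namely $a_{i+m}=O(a_i/i)$ for some $m$.

At the end of her thesis, Kumari [9] proposed the cube with $a_i=1/i$ as a candidate for a simpler counterexample. She asked for a subset of measure less than one which has density one almost everywhere. Here we let the sides vary and ask: *which Hilbert cubes have the density property, and on which of them does the nearest neighbor rule learn?* The Gaussian theorem suggests the answer (L). For almost everywhere convergence this is false, and the correct condition is
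$$\text{there is } m \text{ such that } \sum_{i} a_{i+m}/a_i<\infty. \tag{S}$$

The following diagram summarizes the results. Consistency is meant for all regression functions, with the marginal $\mu$ fixed.
$$\begin{array}{ccccccc}
\text{(S)}&\Leftrightarrow&\text{strong density}&\Leftrightarrow&\text{pointwise consistency}&&\\
\Downarrow&&&&&&\\
\text{(L)}&\Leftrightarrow&\text{weak density}&\Leftrightarrow&\text{weak consistency}&\Leftrightarrow&\text{strong consistency}
\end{array}$$

The contributions are as follows.

(i) The first row is the main result (Theorem 3.3). Under (S), every function in $L^p$, $p>1$, is differentiated almost everywhere. Without (S), there are compact sets of measure arbitrarily close to one whose lower density is zero everywhere.

(ii) The second row is Theorem 4.3. Its first equivalence is the analogue for cubes of [24, Theorem D]. Weak and strong density were known to differ for specially constructed measures [8, 12]. We find that they differ for the uniform measure on $\prod_i[0,2^{-i}]$.

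(iii) Theorem 4.5 answers Kumari's question, in the uniform form obtained for a Gaussian measure in [17].

Section 1 contains definitions and elementary estimates. Section 2 proves the sufficient conditions for differentiation. Sections 3 and 4 prove the two rows of the diagram, and Section 5 lists what is left open. The appendix states the classical results that we use.

## 1. Hilbert Cubes and the $k$-Nearest Neighbor Rule

In this section we fix the terminology. We then relate ball averages to nearest neighbors and to Gaussian weights.

### 1.1 The density properties

The cube $W$ is compact and $\mu$ has full support. Spheres are null, by Fubini's theorem in the first coordinate. Hence $\mu(B(x,r))$ is jointly continuous, positive for $r>0$, and at most $2r/a_1$. In particular, the measures of a sequence of balls tend to zero if and only if their radii do.

**Definition 1.1.** The cube has the *strong density property* if $\mu_{x,r}(M)\to\chi_M(x)$ almost everywhere as $r\to0$, for every Borel set $M$. It has the *weak density property* if this convergence holds in measure.

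Conditions (L) and (S) persist when $m$ is increased. Also (S) implies (L): if $a_{i+m}\le a_i/2$ for $i\ge i_0$, then (L) holds with $m+i_0$.

### 1.2 The learning rule

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d., with $X\sim\mu$, $Y\in\{0,1\}$ and regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$. Let $\eta_n(x)$ be the mean label of the $k=k_n$ nearest neighbors of $x$ among $X_1,\dots,X_n$, ties being broken by index. Put $g_n(x)=1$ if $\eta_n(x)\ge1/2$, and $g_n(x)=0$ otherwise. Unless stated otherwise, $(k_n)$ is any fixed non-decreasing sequence with $1\le k_n\le n$, $k_n\to\infty$ and $k_n/n\to0$.

**Definition 1.2.** The rule is *weakly* (respectively *strongly*) *consistent* if its error probability, given the sample, tends to the Bayes error in mean (respectively almost surely). It is *pointwise consistent* if
$$\mathbb P(g_n(x)\ne Y\mid X=x)\to\min\{\eta(x),1-\eta(x)\}\quad\text{for almost every }x.$$

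Given the sample, the excess error at $x$ is at most $2|\eta_n(x)-\eta(x)|$; see [5, Theorem 2.2].

**Lemma 1.3.** *Suppose that $n\mu(B(x,r))=\Lambda k$ with $\Lambda\ge2$. The probability that $B(x,r)$ contains fewer than $k$ sample points is at most $4/(\Lambda k)$, and*
$$\mathbb E|\eta_n(x)-\eta(x)|\le k^{-1/2}+\frac4{\Lambda k}+\Lambda\,\Delta_r\eta(x).\tag{1.1}$$
*If $\eta=\chi_M$, then*
$$\mathbb P(g_n(x)=0)\le\frac8{\Lambda k}+2\Lambda\,\mu_{x,r}(W\setminus M).\tag{1.2}$$

*Proof.* The first claim is Chebyshev's inequality. Let $\tilde\eta_n(x)$ be the mean of $\eta$ over the $k$ neighbors. The labels are conditionally independent, so $\mathbb E|\eta_n(x)-\tilde\eta_n(x)|\le k^{-1/2}$. If the ball contains at least $k$ sample points, then for $b\in[0,1]$,
$$|\tilde\eta_n(x)-b|\le \frac1k\sum_{i\le n}\chi_{B(x,r)}(X_i)\,|\eta(X_i)-b|.$$
The right side has mean $\Lambda\int|\eta-b|\,d\mu_{x,r}$. Taking $b=\eta(x)$ gives (1.1). If $\eta=\chi_M$, then $\eta_n=\tilde\eta_n$ almost surely, and $b=1$ with Markov's inequality gives (1.2). ∎

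For $R\ge1$, let $n(R)$ be the least $n$ with $n/k_n\ge R$. As $(k_n)$ is non-decreasing, $n/k_n$ increases by at most one at each step. Therefore
$$n(R)\ge R,\qquad R\le n(R)/k_{n(R)}\le 2R.\tag{1.3}$$

### 1.3 Gaussian weights

For $x\in W$ and $t>0$, put
$$Z(x,t)=\int e^{-t\|x-y\|^2}\mu(dy),\qquad G_{x,t}(dy)=Z(x,t)^{-1}e^{-t\|x-y\|^2}\mu(dy).$$
Such weights are also used in [23, 24]. The measure $G_{x,t}$ is a product measure. Since $e^{-s}=\int_s^\infty e^{-u}du$, it is also a mixture of ball averages:
$$G_{x,t}=\int_0^\infty\mu_{x,\sqrt{u/t}}\;\pi_{x,t}(u)\,du,\qquad \pi_{x,t}(u)=\frac{e^{-u}\mu(B(x,\sqrt{u/t}))}{Z(x,t)}.\tag{1.4}$$
We set $\pi_{x,t}(u)=0$ for $u\le0$.

For $\delta>0$ let $c_\delta=\min_x\mu(B(x,\delta))>0$. Then $Z(x,t)\ge c_\delta e^{-t\delta^2}$, so
$$\pi_{x,t}(u)\le c_\delta^{-1}e^{t\delta^2-u}.\tag{1.5}$$
Thus the radii larger than $2\delta$ have total weight at most $c_\delta^{-1}e^{-3t\delta^2}$ in (1.4). It follows that, for every $x$ and every Borel set $M$,
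$$\limsup_{t\to\infty}G_{x,t}(M)\le\limsup_{r\to0}\mu_{x,r}(M).\tag{1.6}$$

## 2. Lacunary Cubes

In this section we assume (L). We dominate a ball average by a convolution on a torus, at the cost of a factor two for every nearby face of the cube. Constants may depend on $m$ and on the exponents involved.

### 2.1 Comparison with a convolution

Summing geometric series gives, for every $d$ and every $\gamma\ge1/2$,
$$\sum_{i\le d}(a_d/a_i)^\gamma\le4m,\qquad\sum_{i\ge d}(a_i/a_d)^\gamma\le4m.\tag{2.1}$$
Put $K=8m$ and rescale $W$ so that $a_1=K$. For $0<\sigma\le1$, let
$$d(\sigma)=\sharp\{i:a_i\ge K\sigma\},\qquad J(x,\sigma)=\{i\le d(\sigma):\min(x_i,a_i-x_i)<\sqrt{\sigma a_i}\}.$$

Up to a null set, $(W,\mu)$ is the group $\mathbb T=\prod_i\mathbb R/a_i\mathbb Z$ with its Haar measure. Define $T_\sigma f(x)=\mathbb Ef(x+U)$, with addition in $\mathbb T$. Here $(U_1,\dots,U_d)$ is uniform on the centered Euclidean ball of radius $\sigma\sqrt d$, where $d=d(\sigma)$. The remaining coordinates of $U$ are independent and uniform on their circles.

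**Lemma 2.1.** *For every sufficiently small $r$ there is $\sigma=\sigma(r)\le r$ such that, for all $x\in W$ and Borel $f\ge0$,*
$$\int f\,d\mu_{x,r}\le C\,2^{\sharp J(x,\sigma)}\,T_\sigma f(x),\qquad \max_z\mu(B(z,r))\le C\,2^{\sharp J(x,\sigma)}\mu(B(x,r)).$$

*Proof.* Let $d$ be the largest index with $a_d\sqrt d\ge Kr$, and let $\sigma=r/\sqrt d$. Then $d\to\infty$ as $r\to0$. We have $a_{d+1}<K\sigma\le a_d$, so $d=d(\sigma)$. By (2.1), $\tau=\sum_{i>d}a_i^2\le C_0r^2/d$.

Let $v$ be the volume of a ball of radius $r$ in $\mathbb R^d$, divided by $a_1\cdots a_d$. Ignoring the contribution of the coordinates $i>d$ to the distance, we get
$$\int_{B(z,r)}f\,d\mu\le v\,T_\sigma f(z)\qquad(z\in W).$$
It remains to show that $\mu(B(x,r))\ge c\,2^{-\sharp J(x,\sigma)}v$.

Let $V$ be uniform on the centered ball of radius $\sqrt{r^2-\tau}$ in $\mathbb R^d$. Then
$$\mu(B(x,r))\ge(1-C_0/d)^{d/2}\,v\;\mathbb P(x_i+V_i\in[0,a_i]\text{ for all }i\le d).$$
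The first factor is at least $e^{-C_0}$ for large $d$. Since $\mathbb EV_i^2\le\sigma^2$, Chebyshev's inequality and (2.1) give
$$\mathbb P(|V_i|\le\sqrt{\sigma a_i}\text{ for all }i\le d)\ge1-\sum_{i\le d}\sigma/a_i\ge\tfrac12.$$
Note that $\sqrt{\sigma a_i}\le a_i/2$. So on this event all $x_i+V_i$ lie in $[0,a_i]$, provided $V_i$ points away from the nearer endpoint for each $i\in J(x,\sigma)$. The signs of the $V_i$ are fair, mutually independent, and independent of the moduli. The required probability is therefore at least $2^{-\sharp J(x,\sigma)-1}$. ∎

**Lemma 2.2.** *We have $\int\sharp J(x,\sigma)\,\mu(dx)\le8m$. If (S) holds with the same $m$, then $\limsup_{\sigma\to0}\sharp J(x,\sigma)\le2m$ almost everywhere.*

*Proof.* An index $i\le d=d(\sigma)$ belongs to $J(x,\sigma)$ with probability at most $2\sqrt{a_d/a_i}$. So (2.1) gives the first claim.

For $d>2m$, let $F_d$ be the set of $x$ such that $\min(x_i,a_i-x_i)<\sqrt{a_da_i}$ for some $i\le d-2m$. By (2.1),
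$$\mu(F_d)\le8m\sqrt{\frac{a_d}{a_{d-2m}}}\le4m\Big(\frac{a_d}{a_{d-m}}+\frac{a_{d-m}}{a_{d-2m}}\Big).$$
Under (S) this is summable, so almost every $x$ belongs to only finitely many $F_d$. If $x\notin F_{d(\sigma)}$, then $\sharp J(x,\sigma)\le2m$. ∎

### 2.2 A maximal inequality

The dimension of the ball defining $T_\sigma$ changes with $\sigma$, so Stein's dimension-free theorem does not apply directly. We combine it with the Fourier method of Bourgain [2] and the bootstrap of Nagel, Stein and Wainger [14] and Carbery [3].

**Lemma 2.3.** *The operator $T^*f=\sup_{0<\sigma\le1}|T_\sigma f|$ is bounded on $L^p(\mu)$ for $1<p\le2$.*

*Proof.* Each $T_\sigma$ is a convolution with a bounded density. By Fatou's lemma, it suffices to prove the estimates for trigonometric polynomials.

*Step 1: multipliers.* The characters of $\mathbb T$ are $e^{\mathrm i\langle\xi,x\rangle}$, where $\xi$ is finitely supported and $\xi_i\in(2\pi/a_i)\mathbb Z$. Let $q_d$ be the density of one coordinate of a uniform point in the centered ball of radius $\sqrt d$ in $\mathbb R^d$. It is even, non-increasing on $[0,\infty)$, and has second moment at most one. Also
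$$q_d(0)=\frac{\Gamma(d/2+1)}{\sqrt{\pi d}\,\Gamma((d+1)/2)}\le1.$$
Both $q_d(u)$ and $uq_d(u)$ have total variation at most two. Hence, for $z>0$,
$$|\hat q_d(z)-1|\le z,\qquad|\hat q_d(z)|\le2/z,\qquad|z\hat q_d'(z)|\le2.$$
Let $d=d(\sigma)$. If $\xi_i=0$ for all $i>d$, the multiplier of $T_\sigma$ at $\xi$ is $\hat q_d(\sigma\|\xi\|)$. Otherwise it is zero, and then $\sigma\|\xi\|\ge2\pi\sigma/a_{d+1}>2\pi/K$.

For $j\in\mathbb Z$, let $P_j$ be the heat operator with multiplier $\exp(-4^{-j}\|\xi\|^2)$, and let $S_j=P_{j+1}-P_j$. For $j\ge0$ put
$$I_j=(2^{-j-1},2^{-j}],\qquad R_jf=\sup_{\sigma\in I_j}|T_\sigma f-P_jf|.$$
Write $\omega(z)=\min(z,1/z)$, with $\omega(0)=0$. The multipliers of $S_j$ and of $T_\sigma-P_j$, for $\sigma\in I_j$, have modulus at most $C\omega(2^{-j}\|\xi\|)$. By (L), $I_j$ splits into at most $m+1$ intervals on which $d(\sigma)$ is constant. On each of them, the $\sigma$-derivative of the multiplier of $T_\sigma$ has modulus at most $2/\sigma$.

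Applying Theorem A.1 on each of these intervals, after averaging out the coordinates $i>d$, gives
$$\Big\|\sup_{\sigma\in I_j}|T_\sigma f|\Big\|_s\le C_s\|f\|_s\qquad(s>1,\ j\ge0).\tag{2.2}$$
Since $f-\int f\,d\mu=\sum_lS_{j+l}f$ and $T_\sigma-P_j$ annihilates constants,
$$T^*f\le\sup_j|P_jf|+\sum_{l\in\mathbb Z}\sup_{j\ge0}R_jS_{j+l}f.\tag{2.3}$$
The first term is bounded on $L^p$ by Theorem A.2.

*Step 2: $p=2$.* On each interval of constancy of $d(\sigma)$, apply the inequality $\sup|F|^2\le|F(\sigma_0)|^2+2\int|FF'|\,d\sigma$ to $F(\sigma)=T_\sigma h(x)-P_jh(x)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|R_jh\|_2^2\le C\|h\|_2\Big(\sum_\xi\omega(2^{-j}\|\xi\|)^2|\hat h(\xi)|^2\Big)^{1/2}.$$
Take $h=S_{j+l}f$, sum over $j$, and apply Cauchy–Schwarz again. Since $\omega(z)\omega(2^{-l}z)\le2^{-|l|}$ and $\sum_j\omega(2^{-j}z)\le4$, we obtain
$$\Big\|\sup_jR_jS_{j+l}f\Big\|_2^2\le\sum_j\|R_jS_{j+l}f\|_2^2\le C2^{-|l|/2}\|f\|_2^2.\tag{2.4}$$
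By (2.3), $T^*$ is bounded on $L^2$.

*Step 3: smaller exponents.* Suppose that $T^*$ is bounded on $L^q$, where $1<q\le2$. Choose measurable functions $\sigma_j:\mathbb T\to I_j$, and consider the linear map $(h_j)\mapsto(T_{\sigma_j(\cdot)}h_j)$ on finite sequences. It is bounded on $L^q(\ell^\infty)$ by positivity, and on $L^s(\ell^s)$, $1<s<2$, by (2.2). The bounds do not depend on the choices.

By Theorem A.3 with $\theta=1-s/2$, this map is bounded on $L^p(\ell^2)$ whenever
$$\frac12<\frac1p<\frac12+\frac1{2q}.\tag{2.5}$$
The same holds for $(h_j)\mapsto(P_jh_j)$. With Theorem A.2, this gives
$$\Big\|\sup_jR_jS_{j+l}f\Big\|_p\le C\Big\|\Big(\sum_j|S_jf|^2\Big)^{1/2}\Big\|_p\le C\|f\|_p,$$
uniformly in $l$. The range (2.5) is open, so interpolation with (2.4) gives geometric decay in $|l|$ throughout it. By (2.3), $T^*$ is bounded on $L^p$ in this range. Iterating from $q=2$ reaches every $p>1$. ∎

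**Proposition 2.4.** *Under (L), $\Delta_rf\to0$ in measure for every $f\in L^1(\mu)$. Under (S), $\Delta_rf\to0$ almost everywhere for every $f\in L^p(\mu)$, $p>1$.*

*Proof.* If $h$ is continuous on $W$, then $\Delta_rh\to0$ uniformly. By Lemma 2.1, with $\sigma=\sigma(r)$,
$$\Delta_rf\le\Delta_rh+|f-h|+C\,2^{\sharp J(\cdot,\sigma)}\,T_\sigma|f-h|.$$
By Lemma 2.2, the factors $2^{\sharp J(\cdot,\sigma)}$ are bounded in probability. Moreover $\|T_\sigma|f-h|\|_1=\|f-h\|_1$. As continuous functions are dense in $L^1$, the first claim follows.

For the second claim we may assume $p\le2$. Lemma 2.2 gives
$$\limsup_{r\to0}\Delta_rf\le|f-h|+C4^m\,T^*|f-h|\quad\text{almost everywhere.}$$
By Lemma 2.3, a suitable $h$ makes the right side arbitrarily small in $L^p$. ∎

## 3. The Strong Density Property

In this section we prove that (S) is necessary. We first find, near a corner of high dimension, a small set which carries the local averages of a much larger set. We then show that almost every point visits such corners at arbitrarily small scales, unless (S) holds.

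### 3.1 A corner lemma

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define a Markov kernel on $\mathbb R_+=[0,\infty)$ by
$$Q(x,dy)=\frac{\varphi(y-x)}{\Phi(x)}\,dy.$$
On the whole line, convolution cannot decrease differential entropy. The next proof rests on the fact that $Q$ does decrease the entropy of a sufficiently flat exponential distribution.

**Lemma 3.1.** *For every $\varepsilon\in(0,1)$ there are a dimension $d$, a bounded Borel set $A\subset\mathbb R_+^d$ with $|A|>0$, and a bounded relatively open set $E\subset\mathbb R_+^d$, such that*
$$|E|\le\varepsilon|A|,\qquad Q^{\otimes d}(x,E)\ge1-\varepsilon\quad\text{for all }x\in A.$$

*Proof.* The function $h(y)=\int_0^\infty\varphi(y-x)\Phi(x)^{-1}dx$ is continuous, and
$$h(0)=\int_0^\infty\frac{\varphi(x)}{\Phi(x)}\,dx=\log2<\frac34.$$
Fix $b>0$ such that $h\le3/4$ on $[0,b]$.

Let $\xi$ be exponential with rate $\lambda$, and let $\zeta$ have conditional law $Q(\xi,\cdot)$. The density of $\xi$ is at most $\lambda$, and $\mathbb E(\zeta\mid\xi)=\xi+\varphi(\xi)/\Phi(\xi)$. Therefore
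$$\mathbb E\zeta\le\lambda^{-1}+\lambda\log2,\qquad\mathbb P(\zeta\le b)\le\tfrac34\lambda b.$$
Put $\psi(y)=\lambda y+\frac14\chi_{[0,b]}(y)$. Then
$$\int_0^\infty e^{-\psi}=\lambda^{-1}\big[1-(1-e^{-1/4})(1-e^{-\lambda b})\big],$$
and so
$$\mathbb E\psi(\zeta)+\log\int_0^\infty e^{-\psi}-(1-\log\lambda)\le\lambda^2+\tfrac3{16}\lambda b-(1-e^{-1/4})(1-e^{-\lambda b}).$$
Since $1-e^{-1/4}>3/16$, the right side is negative for small $\lambda$. Fix such a $\lambda$ and denote the right side by $-3\delta$. Define
$$E=\Big\{y\in\mathbb R_+^d:\sum_i\psi(y_i)<d(\mathbb E\psi(\zeta)+\delta)\Big\},$$
$$A=\Big\{x\in\mathbb R_+^d:\Big|\lambda\sum_ix_i-d\Big|\le\delta d,\ \ Q^{\otimes d}(x,E)\ge1-\varepsilon\Big\}.$$
Both sets are bounded, and $E$ is relatively open because $\psi$ is upper semicontinuous. We have
$$|E|\le e^{d(\mathbb E\psi(\zeta)+\delta)}\Big(\int_0^\infty e^{-\psi}\Big)^d\le\lambda^{-d}e^{d(1-2\delta)}.$$

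Take $d$ independent copies $(\xi_i,\zeta_i)$ of $(\xi,\zeta)$. By the law of large numbers, $(\zeta_i)\in E$ with probability tending to one. Hence $Q^{\otimes d}((\xi_i),E)\to1$ in probability. Applying the law of large numbers also to the $\xi_i$, we get $\mathbb P((\xi_i)\in A)\ge1/2$ for large $d$. On $A$ the density of $(\xi_i)$ is at most $\lambda^de^{-d(1-\delta)}$, so
$$|A|\ge\tfrac12\lambda^{-d}e^{d(1-\delta)}.$$
Thus $|E|/|A|\le2e^{-\delta d}\le\varepsilon$ for large $d$. ∎

### 3.2 A summability condition

**Proposition 3.2.** *Suppose that (S) fails. For every $\varepsilon\in(0,1)$ there is an open set $M\subset W$ with $\mu(M)<\varepsilon$ such that*
$$\limsup_{r\to0}\mu_{x,r}(M)=1\quad\text{for every }x\in W.$$

*Proof.* Fix an integer $l\ge1$. Take $d,A,E$ from Lemma 3.1 for $\varepsilon_l=\varepsilon2^{-l-1}/(l+1)$, and choose $L$ with $A\cup E\subset[0,L]^d$. For $i\ge1$ put $\sigma_i=a_{i+d}/L$, $t_i=1/(2\sigma_i^2)$, and
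$$A_i=\{x\in W:\sigma_i^{-1}(x_{i+1},\dots,x_{i+d})\in A\}.$$
Define the open set $E_i$ from $E$ in the same way. The box $\prod_{j=1}^d[0,a_{i+j}/\sigma_i]$ contains $[0,L]^d$. Hence
$$\mu(E_i)\le\varepsilon_l\,\mu(A_i),\qquad\mu(A_i)=|A|\prod_{j=1}^d\frac{\sigma_i}{a_{i+j}}\ge\frac{|A|}{L^d}\Big(\frac{a_{i+d}}{a_i}\Big)^d.$$

Under $G_{x,t_i}$, the law of $\sigma_i^{-1}(y_{i+1},\dots,y_{i+d})$ is $Q^{\otimes d}(\sigma_i^{-1}(x_{i+1},\dots,x_{i+d}),\cdot)$ conditioned on that box. The box contains $E$, so the conditioning can only increase the probability of $E$. Therefore
$$G_{x,t_i}(E_i)\ge1-\varepsilon_l\qquad(x\in A_i).\tag{3.1}$$

By the inequality of arithmetic and geometric means,
$$\frac{a_{i+d^2}}{a_i}=\prod_{j=0}^{d-1}\frac{a_{i+(j+1)d}}{a_{i+jd}}\le\frac1d\sum_{j=0}^{d-1}\Big(\frac{a_{i+(j+1)d}}{a_{i+jd}}\Big)^d.$$
The series in (S) diverges for $m=d^2$, so $\sum_i\mu(A_i)=\infty$. This sum then diverges along some residue class modulo $d$. Within that class the events $A_i$ involve disjoint sets of coordinates and are independent.

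Choose a finite subset $F$ of this class such that $t_i\ge l$ on $F$ and $l\le\sum_{i\in F}\mu(A_i)\le l+1$. The sets $A^{(l)}=\bigcup_{i\in F}A_i$ and $E^{(l)}=\bigcup_{i\in F}E_i$ satisfy
$$\mu(A^{(l)})\ge1-e^{-l},\qquad\mu(E^{(l)})\le\varepsilon2^{-l-1}.$$

Let $M_0=\bigcup_lE^{(l)}$, so that $\mu(M_0)\le\varepsilon/2$. By the Borel–Cantelli lemma, almost every $x$ lies in $A^{(l)}$ for all large $l$. By (3.1) and (1.6), $M_0$ has upper density one at such a point. To obtain $M$, add to $M_0$ an open set of measure less than $\varepsilon/2$ which contains the exceptional null set. ∎

We can now prove the main theorem.

**Theorem 3.3.** *For a Hilbert cube, the following are equivalent.*

1. *$\sum_ia_{i+m}/a_i<\infty$ for some $m$.*
2. *$\Delta_rf\to0$ almost everywhere, for every $p>1$ and every $f\in L^p(\mu)$.*
3. *The strong density property holds.*
4. *The $k$-nearest neighbor rule is pointwise consistent for every regression function.*

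*If these conditions fail, then for every $\varepsilon>0$ there is a problem with Bayes error zero for which*
$$\limsup_n\mathbb P(g_n(x)\ne Y\mid X=x)=1$$
*at every point of a compact set of measure greater than $1-\varepsilon$.*

*Proof.* Proposition 2.4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $2\Rightarrow4$, choose $r_n=r_n(x)$ with $\mu(B(x,r_n))=2k_n/n$. Then $r_n\to0$, and (1.1) shows that $\mathbb E|\eta_n(x)-\eta(x)|\to0$ almost everywhere.

Suppose that 1 fails, and take $M$ from Proposition 3.2. Then 3 fails, since $M$ has upper density one on $W\setminus M$. Let $\eta=\chi_M$ and $x\notin M$. Choose $r_j\to0$ with $\mu_{x,r_j}(M)\to1$, and put $n_j=n(2/\mu(B(x,r_j)))$. By (1.3), $n_j\to\infty$ and (1.2) applies with $2\le\Lambda\le4$. Hence $\mathbb P(g_{n_j}(x)=0)\to0$, whereas the label of $x$ is $0$. This disproves 4 and proves the last assertion. ∎

## 4. The Weak Density Property and Consistency

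In this section we show that (L) is the threshold for the integrated notions, and we then treat Kumari's cube. When many sides have comparable length, the points of a small ball form a biased sample in those coordinates. This is the kind of mechanism behind the Gaussian examples of [16, 17].

### 4.1 Two estimates

Put
$$H(t)=1+\sum_i\min(1,t^2a_i^4)\le1+t\sum_ia_i^2.$$
The constants in this subsection are absolute.

**Lemma 4.1.**

(a) *The function $v\mapsto\mu(B(x,\sqrt v))$ is log-concave, and*
$$cH(t)^{-1/2}\le\sup_u\pi_{x,t}(u)\le CH(t)^{-1/2}.$$

(b) *Let $x$ be random with law $\mu$, and let $u$ have conditional density $\pi_{x,t}$. For $\theta\in\{0,1\}$, the variance of $u+\theta\log Z(x,t)$ is at most $CH(t)$.*

*Proof.* (a) The function $v\mapsto\mu\{y:\sum_{i\le d}(x_i-y_i)^2\le v\}$ is log-concave by Theorem A.4. So is its limit as $d\to\infty$, and hence so is $\pi_{x,t}$.

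Put $s_i=ta_i^2$ and $b_i=\min(1,\sqrt{s_i})$. Let $y\sim G_{x,t}$ and $\zeta_i=\sqrt t\,|y_i-x_i|$. The $\zeta_i$ are independent. By (1.4), $\pi_{x,t}$ is the density of $\sum_i\zeta_i^2$ plus an independent standard exponential variable.

Let $F(z)=\int_0^ze^{-v^2}dv$. The normalizing constant for the density of $\sqrt t(y_i-x_i)$ satisfies
$$F(\sqrt{s_i})\le F(\sqrt t\,x_i)+F(\sqrt t\,(a_i-x_i))\le2F(\sqrt{s_i}).\tag{4.1}$$
As $F(\sqrt{s_i})\ge b_i/e$, the density of $\zeta_i$ is at most $2e^{1-z^2}/b_i$ on $[0,\sqrt{s_i}]$. It follows that $\mathbb E\zeta_i^4\le Cb_i^4$. It also follows that $\zeta_i^2$ lies in any given interval of length $(b_i/(4e))^2$ with probability at most $1/2$. Thus $\operatorname{Var}\zeta_i^2\ge cb_i^4$.

The variance of $\pi_{x,t}$ is therefore comparable to $H(t)$. Chebyshev's inequality gives the lower bound on the supremum, and Theorem A.4 gives the upper bound.

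(b) We have $Z(x,t)=\prod_iZ_i(x_i)$, where $Z_i(x_i)=a_i^{-1}\int_0^{a_i}e^{-t(x_i-v)^2}dv\in[e^{-s_i},1]$. Together with (4.1), this bounds the oscillation of $\log Z_i$ by $\min(s_i,\log2)\le b_i^2$. The variables $\zeta_i^2+\theta\log Z_i(x_i)$ are independent, and have variances at most $Cb_i^4$. Summing gives the claim. ∎

For $j\in\mathbb Z$ let
$$D_j=\{i:2^{-j-1}<a_i^2\le2^{-j}\},\qquad N_j=\sharp D_j.$$

**Lemma 4.2.** *There is $\kappa>0$ such that, whenever $N_j\ge1$, some open set $M_j$ satisfies*
$$\mu(M_j)\le e^{-\kappa N_j},\qquad G_{x,t}(W\setminus M_j)\le e^{-\kappa N_j}$$
*for all $x\in W$ and all $t\in[2^j/60,\,2^j/30]$.*

*Proof.* The polynomial $p(y)=\frac1{12}-(y-\frac12)^2$ is orthogonal to the affine functions on $[0,1]$, and takes values in $[-\frac16,\frac1{12}]$ there. For every $z\in[0,1]$,
$$\int_0^1p(y)(y-z)^2dy=-\int_0^1p^2=-\frac1{180}.$$
Using $|e^{-v}-1+v|\le v^2/2$ for $v\ge0$, we get, for $0<s\le1/30$,
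$$\int_0^1p(y)e^{-s(y-z)^2}dy\ge\frac s{180}-\frac{s^2}{12}\ge\frac s{360}.$$
Dividing by $\int_0^1e^{-s(y-z)^2}dy\le1$ only increases the left side.

For $i\in D_j$ we have $1/120<ta_i^2\le1/30$. So the mean of $p(y_i/a_i)$ under $G_{x,t}$ is at least $2\gamma$, where $\gamma=1/86400$. Its mean under $\mu$ is zero. Take
$$M_j=\Big\{y:\sum_{i\in D_j}p(y_i/a_i)>\gamma N_j\Big\}.$$
Both measures are products, so Theorem A.5 gives both bounds with $\kappa=32\gamma^2$. ∎

### 4.2 A lacunarity condition

**Theorem 4.3.** *For a Hilbert cube, the following are equivalent.*

1. *Condition (L) holds.*
2. *$\Delta_rf\to0$ in measure for every $f\in L^1(\mu)$.*
3. *The weak density property holds.*
4. *The $k$-nearest neighbor rule is strongly consistent for every regression function.*
5. *The $k$-nearest neighbor rule is weakly consistent for every regression function.*

*Proof.* Proposition 2.4 gives $1\Rightarrow2$. The implications $2\Rightarrow3$ and $4\Rightarrow5$ are immediate.

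*Proof of $1\Rightarrow4$.* We use bounded differences, as in [5, Chapter 11] and [9, 10]. Fix $\varepsilon>0$. By Lemmas 2.1 and 2.2 there is $\Lambda\ge2$ such that, for each small $r$,
$$\mu(B(x,r))\ge\frac2\Lambda\max_z\mu(B(z,r))$$
outside a set of $x$ of measure at most $\varepsilon$. Choose $r_n\to0$ with $\max_z\mu(B(z,r_n))=\Lambda k/n$.

Consider those of the $k$ nearest neighbors of $x$ which lie in $B(x,r_n)$. Let $k\,c_n(x)$ be their number and $k\,\eta_n'(x)$ the sum of their labels. Then $|\eta_n-\eta_n'|\le1-c_n$, so
$$\int|\eta_n-\eta|\,d\mu\le\Theta_n:=\int\big(|\eta_n'-\eta|+1-c_n\big)\,d\mu.$$
The integrand of $\Theta_n$ is at most $2$, and at most $|\eta_n-\eta|+2(1-c_n)$. Lemma 1.3 gives
$$\mathbb E\Theta_n\le2\varepsilon+k^{-1/2}+\frac6k+\Lambda\int\Delta_{r_n}\eta\,d\mu.$$
By 2 and bounded convergence, the right side tends to $2\varepsilon$.

Replace one labeled sample point, located at $z$, by another, located at $z'$. The integrand changes only on $B(z,r_n)\cup B(z',r_n)$. There the selected points change by at most one deletion and one insertion, so the integrand changes by at most $2/k$. Thus $\Theta_n$ changes by at most $4\Lambda/n$. By Theorem A.5,
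$$\mathbb P(\Theta_n\ge\mathbb E\Theta_n+\varepsilon)\le e^{-n\varepsilon^2/(8\Lambda^2)}.$$
The Borel–Cantelli lemma gives $\limsup_n\int|\eta_n-\eta|\,d\mu\le3\varepsilon$ almost surely. As $\varepsilon$ is arbitrary, 4 follows.

*If 1 fails, then 3 and 5 fail.* For every $m$ there is now an $i$ with $a_{i+m}>a_i/2$. The indices $i,\dots,i+m$ lie in at most three of the sets $D_j$. Hence $\limsup_{j\to\infty}N_j=\infty$.

Fix $j$ with $N_j\ge1$ and $\theta\in\{0,1\}$. Put $t=2^j/30$ and $H=H(t)$. Call a pair $(x,u)$, with $u>0$, *good* if
$$\pi_{x,t}(u)\ge c_1H^{-1/2}\quad\text{and}\quad\mu_{x,\sqrt{u/t}}(W\setminus M_j)\le4e^{-\kappa N_j}.$$
The absolute constant $c_1>0$ is chosen below.

Let $(x,u)$ be random as in Lemma 4.1(b), and put $w=u+\theta\log Z(x,t)$. We have three estimates.

- By Chebyshev's inequality, $w$ lies in a fixed interval $I$ of length $C\sqrt H$ with probability at least $3/4$.
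- The event that $w\in I$ and the first condition fails has probability at most $c_1H^{-1/2}|I|$. We choose $c_1$ so that this is at most $1/4$.
- The second condition fails with probability at most $1/4$, by (1.4), Lemma 4.2 and Markov's inequality.

So with probability at least $1/4$ the pair is good and $w\in I$. By Lemma 4.1(a),
$$\frac14\le CH^{-1/2}\int_I\mu\{x:(x,\,w-\theta\log Z(x,t))\text{ is good}\}\,dw.$$
Hence for some $w_j$ the set under the integral, which we call $\Gamma_j$, has measure at least an absolute constant $c_0>0$. For $x\in\Gamma_j$ put
$$u_j(x)=w_j-\theta\log Z(x,t),\qquad r_j(x)=\sqrt{u_j(x)/t}.$$
By (1.5), $u_j(x)\le t\delta^2+\log(\sqrt H/(c_1c_\delta))$ for every $\delta>0$. Since $H=O(t)$, we get $\sup_{\Gamma_j}r_j\to0$ as $j\to\infty$.

Restrict $j$ to an infinite set along which $\sum_je^{-\kappa N_j}<c_0/2$, and let $M$ be the union of the corresponding $M_j$. Then $\mu(\Gamma_j\setminus M)\ge c_0/2$, while $\mu_{x,r_j(x)}(M)\to1$ uniformly on $\Gamma_j$.

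For $\theta=0$, the radius $r_j$ does not depend on $x$. Therefore 3 fails.

For $\theta=1$, formula (1.4) gives
$$\mu(B(x,r_j(x)))=e^{w_j}\pi_{x,t}(u_j(x))\in[\alpha_j,\,C_2\alpha_j]\qquad(x\in\Gamma_j),$$
where $\alpha_j=c_1e^{w_j}H^{-1/2}$ and $C_2$ is absolute. In particular $\alpha_j\to0$. Take $\eta=\chi_M$ and $n_j=n(2/\alpha_j)$. By (1.3), inequality (1.2) applies on $\Gamma_j$ with $2\le\Lambda\le4C_2$. Hence $\mathbb P(g_{n_j}(x)=0)\to0$ uniformly on $\Gamma_j$. The expected error along $(n_j)$ has lower limit at least $c_0/2$, and the Bayes error is zero. Therefore 5 fails. ∎

**Example 4.4.** The sides $a_i=(i!)^{-\varepsilon}$ satisfy (S) for every $\varepsilon>0$. The sides $a_i=2^{-i}$ satisfy (L) but not (S). On the latter cube, the error of the rule tends almost surely to the Bayes error for every regression function. Yet for some noiseless problem, the error probability has upper limit one at each point of a set of measure greater than $0.99$. The same happens when $a_{i+1}/a_i=1/\log(i+2)$, although these ratios tend to zero. △

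### 4.3 An example of inconsistency

For Kumari's cube $a_i=1/i$, the number $N_j$ is comparable to $2^{j/2}$ for large $j$. So the following theorem applies to it.

**Theorem 4.5.** *Suppose that $N_j/j\to\infty$. For every $\varepsilon>0$ there is an open set $M\subset W$ with $\mu(M)<\varepsilon$ and*
$$\lim_{r\to0}\ \inf_{x\in W}\frac{\mu(M\cap B(x,r))}{\mu(B(x,r))}=1.$$
*For $\eta=\chi_M$ and every sequence with $k_n/n\to0$, including $k_n=1$, the expected error of the rule tends to $1-\mu(M)>1-\varepsilon$. The Bayes error is zero.*

*Proof.* Let $M=\bigcup_{j\ge j_0}M_j$, with $j_0$ so large that $\sum_{j\ge j_0}e^{-\kappa N_j}<\min(\varepsilon,1)$. Fix $x$ and a small $r$. Put $V(v)=\mu(B(x,\sqrt v))$ and $v_0=\sum_ia_i^2$. Let $t$ be the right derivative of the concave function $\log V$ at $r^2$. Since $V(v_0)=1$ and $V(r^2)\le2r/a_1$, concavity gives
$$t\ge v_0^{-1}\log\frac{a_1}{2r}.$$
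So $t\to\infty$ as $r\to0$, uniformly in $x$.

By the choice of $t$, the density $\pi_{x,t}$ attains its maximum at $tr^2$. Lemma 4.1(a) then gives
$$\frac{d\mu_{x,r}}{dG_{x,t}}\le\frac{Z(x,t)e^{tr^2}}{V(r^2)}=\frac1{\pi_{x,t}(tr^2)}\le C\sqrt{H(t)}.$$
Choose $j$ with $2^j/60\le t\le2^j/30$. For small $r$ we have $j\ge j_0$, and Lemma 4.2 yields
$$\mu_{x,r}(W\setminus M)\le C(1+2^jv_0)^{1/2}e^{-\kappa N_j}.$$
This tends to zero as $r\to0$, uniformly in $x$.

Finally, fix $\Lambda\ge2$ and apply (1.2) to balls of measure $\Lambda k_n/n$. Their radii tend to zero uniformly, so $\limsup_n\sup_x\mathbb P(g_n(x)=0)\le8/\Lambda$. Letting $\Lambda\to\infty$ completes the proof. ∎

## 5. Future Prospects

(I) Theorem 3.3 does not decide whether (S) suffices for almost everywhere differentiation of every function in $L^1$. For Gaussian measures with rapidly decreasing eigenvalues, the corresponding statement is equivalent to a dimension-free weak $(1,1)$ inequality for Euclidean balls [24, Theorem A].

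(II) Replace the uniform distribution on each side by a scaled copy of another density, such as a symmetric beta density. The strong density property is governed by (S) for the uniform density and by (L) for the normal density. How fast must a density vanish at its endpoints for (L) to be sufficient?

## Appendix. Auxiliary Results

**Theorem A.1** (Stein; see [21]). *For $p>1$, the centered maximal operator over Euclidean balls is bounded on $L^p(\mathbb R^d)$, with a constant independent of $d$.*

For bounded radii, the same bound holds on $\prod_{i\le d}\mathbb R/a_i\mathbb Z$. To see this, restrict the periodic extension to $[-R,R]^d$ and let $R\to\infty$.

**Theorem A.2** ([20, Chapters III and IV]). *Let $(\mathcal H_t)$ be a strongly continuous symmetric Markov semigroup, and let $1<p<\infty$. Then $\sup_t|\mathcal H_tf|$ and $(\int_0^\infty t|\partial_t\mathcal H_tf|^2dt)^{1/2}$ have $L^p$ norms at most $C_p\|f\|_p$.*

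For the heat semigroup on $\mathbb T$, the Cauchy–Schwarz inequality gives $\sum_j|S_jf|^2\le(\log4)\int_0^\infty t|\partial_t\mathcal H_tf|^2dt$.

**Theorem A.3** ([1]). *A linear operator bounded on $L^s(\ell^s)$ and on $L^q(\ell^\infty)$ is bounded on $L^p(\ell^r)$, where $0<\theta<1$, $1/p=(1-\theta)/s+\theta/q$ and $1/r=(1-\theta)/s$. Its norm is at most the larger of the two given norms.*

**Theorem A.4** ([19]; [11, Lemma 5.5]). *Marginals of log-concave functions are log-concave. A log-concave probability density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$.*

**Theorem A.5** ([13]; for sums, [7]). *Let $F$ be a function of independent random variables which changes by at most $c_i$ when the $i$-th variable is changed. Then*
$$\mathbb P(F\ge\mathbb EF+s)\le\exp\Big(-2s^2\Big/\sum_ic_i^2\Big)\qquad(s>0).$$

The scalar interpolation in Step 3 of Lemma 2.3 is the Marcinkiewicz theorem for sublinear operators [6, Theorem 1.3.2].
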